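# Limits of Sparsity for Nested Markov Models with Log-linear Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested Markov models describe the margins of directed acyclic graph (DAG) models without modeling the hidden variables, but they may have exponentially many parameters. Shpitser, Evans, Richardson and Robins gave these models a log-linear parameterization, and suggested that higher order parameters can be removed when the hidden variables have few states or confounding is weak. In this paper we determine how much such sparsity can guarantee. We construct DAGs of bounded degree, with $n$ observed variables and all variables binary, for which the best submodel retaining $s$ interactions has worst case Kullback–Leibler error $n\log 2-\log s$, up to an arbitrarily small multiple of $n$. This is also the error of fitting $\log_2 s$ variables exactly and treating the rest as fair coins. An error linear in $n$ remains when exponentially many interactions may be chosen with knowledge of the true distribution. It remains for maximal ancestral graphs, either with arbitrarily weak confounding or with only two children per hidden variable.

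## 1 Introduction

A DAG model with hidden variables is easy to specify but awkward to fit. The nested Markov model [12] replaces it with a smooth, identifiable model for the observed variables [7], which in the discrete case captures all the equality constraints that hold for unrestricted hidden state spaces [4]. The price is dimension. A binary DAG model of bounded degree has $O(n)$ parameters, while the associated nested model may have exponentially many.

Shpitser et al. [14], building on [6], addressed this with the *nested ingenuous* parameterization. Its parameters are interactions, and can be set to zero. They gave two reasons to expect little loss from doing so. One is the parameter count just mentioned, which suggests that higher order parameters are superfluous when hidden state spaces are small. The other is that confounding is often weak. Their evidence was a simulation study, and we know of no lower bound on the approximation error of the resulting models.

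More is known for ordinary exponential families. Rauh [11] showed that for every $s$-dimensional exponential family on $2^n$ points, some distribution has divergence at least $n\log 2-\log(s+1)$ from the family. Matúš [9] related the worst distributions for hierarchical log-linear models to matroid representations. These results do not settle our question, for two reasons. Sparse nested models are in general curved families, whose parameters belong to many different kernels. Moreover, our distribution must come from a given hidden variable model with $O(n)$ parameters, and not from the whole simplex.

We show that this very small model can nevertheless be as hard to approximate as the simplex is in Rauh's theorem. For every $\gamma>0$ we give binary DAGs of bounded degree whose minimax error with $s$ interactions satisfies
$$n\log 2-\log s-\gamma n\ \le\ \mathcal E(s)\ \le\ n\log 2-\log s+\log 2$$
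for all $1\le s\le 2^n$. If the interactions may depend on the true distribution, the lower bound holds with $2\log s$ in place of $\log s$. For maximal ancestral graphs and any fixed strength of confounding, however small, we give distributions at divergence $\Omega(n)$ from uniform for which $e^{cn}$ freely chosen parameters improve on the uniform fit by at most $e^{-cn}$. Finally, for the graphs used in the simulations of [14], we show that removing interactions of order above $r$ has worst case error of order $n/r$.

## 2 An Example

The first simulation in [14] uses the graph with edges $i\to i+1$ and $i\leftrightarrow i+2$ on eight vertices. Let $X_1,X_3,X_5,X_7$ and hidden variables $U_1,U_2,U_3$ be independent fair bits, and put
$$X_2=X_1\oplus U_1,\quad X_4=X_3\oplus U_1\oplus U_2,\quad X_6=X_5\oplus U_2\oplus U_3,\quad X_8=X_7\oplus U_3 .$$
The observed vector is uniform on the strings of even parity. Section 7 shows that removing the single 8-way parameter already costs $\log 2$, which is as much as removing every parameter.

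Disjoint copies of such an example cost only one bit for each large group of variables. A linear loss against high order models requires linearly many overlapping dependences, together with a proof that their losses add. Matching moments, as one does for exponential families, does not provide this proof. When the ingenuous parameters of $q$ are sparse, the expansion of $\log q$ need not be.

We get around this by arranging that a pair of variables is, given its past, a pair of fair coins whose *sum* is predictable. A model can exploit this only through the conditional odds ratio of the pair, whatever it does with the two conditional margins. The logarithm of that odds ratio is linear in the ingenuous parameters.

## 3 Graphs, Kernels, and Sparse Submodels

All observed variables are binary, and logarithms are natural. We write $H$ for entropy, $\mathrm{KL}$ for divergence, $u$ for the uniform distribution, and $\chi_A(x)=(-1)^{\sum_{v\in A}x_v}$. For a set $\mathcal Q$ of distributions, $\mathrm{KL}(p\|\mathcal Q)=\inf_{q\in\mathcal Q}\mathrm{KL}(p\|q)$. With $h$ the binary entropy function, let
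$$I(\rho)=\log 2-h\big(\tfrac{1-\rho}{2}\big)=\sup_{y}\,(\rho y-\log\cosh y),\qquad 0\le\rho\le1 .$$
Then $I(1)=\log 2$ and $\rho^2/2\le I(\rho)\le\rho^2$.

### 3.1 Nested Markov Models

A *hidden variable DAG* $\mathcal D$ has a set $V$ of $n$ observed vertices, together with hidden vertices that have no parents. Its *latent projection* $\mathcal G$ keeps the directed edges within $V$, and has $v\leftrightarrow w$ whenever $v$ and $w$ share a hidden parent. The *districts* of $R\subseteq V$ are the bidirected connected components of the induced subgraph $\mathcal G_R$. A set is *ancestral* if it contains its ancestors in $\mathcal G$.

A vertex $v\in R$ is *fixable* if its district in $\mathcal G_R$ contains none of its proper descendants in $\mathcal G_R$. A set is *reachable* if it is obtained from $V$ by successively removing fixable vertices. It is *intrinsic* if it is also nonempty and bidirected connected. The *head* $\mathrm{rh}(S)$ of an intrinsic set $S$ consists of its vertices with no child in $S$.

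Let $\mathcal N(\mathcal G)$ be the set of strictly positive distributions in the nested Markov model. Each $q\in\mathcal N(\mathcal G)$ determines a kernel $q_R(x_R\mid x_{V\setminus R})$ for each reachable $R$, with $q_V=q$. We use the following facts from [12].

* **(F1)** If $v$ is fixable in $R$, then $q_R/q_{R\setminus\{v\}}$ is a conditional distribution for $x_v$ which does not involve the proper descendants of $v$ in $\mathcal G_R$.
* **(F2)** The districts $S$ of a reachable set $R$ are intrinsic, and $q_R=\prod_S q_S$. Each $q_S$ involves only the variables in $S\cup\mathrm{pa}(S)$.
* **(F3)** An ancestral set $R$ is reachable, and $q_R$ is the margin of $q$ on $R$.
* **(F4)** The observed margin $q$ of a positive distribution factorizing according to $\mathcal D$ lies in $\mathcal N(\mathcal G)$. Its kernel $q_R$ is the product of the conditional probability tables of the vertices in $R$, averaged over the hidden variables.

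The graph $\mathcal G$ is *ancestral* if no bidirected edge joins a vertex to one of its ancestors. An *inducing path* is a path on which every interior vertex is a collider and an ancestor of an endpoint. An ancestral graph is *maximal*, so that every missing edge corresponds to a conditional independence, if and only if no inducing path joins two nonadjacent vertices [13].

### 3.2 Sparse Submodels

For an intrinsic set $S$, let $M=S\cup\mathrm{pa}(S)$. The nested ingenuous parameters of [14] are
$$\lambda_A^M(q)=2^{-|M|}\sum_{x_M}\chi_A(x)\log q_S(x),\qquad \mathrm{rh}(S)\subseteq A\subseteq M .$$
We call such a set $A$ an *effect* of $S$, and $|A|$ its *order*.

**Definition 1** *Let $\mathrm{eff}(q)$ be the family of sets $A$ for which some parameter $\lambda_A^M(q)$ is nonzero. For a family $\Sigma$ of nonempty subsets of $V$, let*
$$\mathcal N(\mathcal G,\Sigma)=\{q\in\mathcal N(\mathcal G):\mathrm{eff}(q)\subseteq\Sigma\}.$$

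A distribution with at most $s$ nonzero parameters has $|\mathrm{eff}(q)|\le s$. Every submodel $\mathcal N(\mathcal G,\Sigma)$ contains $u$.

**Definition 2** *Let $\mathcal P(\mathcal D)$ be the set of observed margins of $\mathcal D$, with arbitrary finite hidden state spaces. For $0<\varepsilon\le1$, let $\mathcal P_\varepsilon(\mathcal D)$ be the subset obtained when all hidden variables are binary, and every conditional probability of an observed variable given all its parents lies in $[\frac{1-\varepsilon}2,\frac{1+\varepsilon}2]$. The minimax error is*
$$\mathcal E(\mathcal D,s)=\min_{|\Sigma|\le s}\ \sup_{p\in\mathcal P_1(\mathcal D)}\mathrm{KL}\big(p\,\|\,\mathcal N(\mathcal G,\Sigma)\big).$$

Thus $\mathcal P_1(\mathcal D)$ is the full model with binary hidden variables. In $\mathcal P_\varepsilon(\mathcal D)$, all the parents of a variable acting together can change its probabilities by at most $\varepsilon$.

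There is a simple upper bound, obtained by giving up on some of the variables.

**Lemma 3** *Let $\Gamma\subseteq V$, and suppose $\Sigma$ contains every effect of every intrinsic set whose head is disjoint from $\Gamma$. Then $\mathrm{KL}(p\|\mathcal N(\mathcal G,\Sigma))\le|\Gamma|\log2$ for all $p\in\mathcal P(\mathcal D)$.*

*Proof:* Replace the tables of the vertices in $\Gamma$ by fair coins. The new margin $q$ satisfies $q\ge2^{-|\Gamma|}p$, so $\mathrm{KL}(p\|q)\le|\Gamma|\log 2$. Perturbing the other tables to make them positive changes this divergence by arbitrarily little. If $v\in\mathrm{rh}(S)\cap\Gamma$, then by (F4) the kernel $q_S$ does not depend on $x_v$. Every effect of $S$ contains $v$, so all parameters of $S$ vanish. □

**Corollary 4** *For every $\mathcal D$ and $1\le s\le2^n$, we have $\mathcal E(\mathcal D,s)\le n\log2-\log s+\log2$.*

*Proof:* Let $R$ be the first $\lfloor\log_2s\rfloor$ vertices in a topological order. If $\mathrm{rh}(S)\subseteq R$, then $S\cup\mathrm{pa}(S)\subseteq R$. Apply Lemma 3 with $\Gamma=V\setminus R$ and with $\Sigma$ the nonempty subsets of $R$. □

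## 4 The Likelihood Contributed by a Head

Let $R$ be ancestral and bidirected connected, with head $B$. Then $R$ is intrinsic and contains its parents. For $q\in\mathcal N(\mathcal G)$, define
$$\theta_R(x)=\sum_{B\subseteq A\subseteq R}\lambda_A^R(q)\,\chi_A(x).$$
Call a distribution *balanced on $B$* if it is unchanged by flipping any even number of the coordinates in $B$. This is no restriction when $|B|=1$.

**Lemma 5** *If $p$ is balanced on $B$, then*
$$\mathbb E_p\log q(X_B\mid X_{R\setminus B})\le-|B|\log2+\mathbb E_p[\theta_R-\log\cosh\theta_R].$$

*Proof:* Expand $\log q(x_B\mid x_{R\setminus B})$ in the functions $\chi_A$. By (F3) it differs from $\log q_R$ by a function of $x_{R\setminus B}$, so the terms with $A\supseteq B$ sum to $\theta_R$. Averaging over the even flips of $B$ retains exactly the terms with $A\cap B=\emptyset$ or $A\supseteq B$. The average is therefore $\mu(x_{R\setminus B})+\theta_R(x)$ for some function $\mu$. Since $p$ is balanced, the left side of the claim equals $\mathbb E_p[\mu+\theta_R]$.

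By the inequality of arithmetic and geometric means, $e^{\mu+\theta_R}$ is at most the average of $q(x_B\mid x_{R\setminus B})$ over the same flips. Sum this over $x_B$. As $\theta_R$ is $\chi_B$ times a function of $x_{R\setminus B}$, we obtain $2^{|B|}e^\mu\cosh\theta_R\le1$. Substituting this bound on $\mu$ gives the result. □

The function $\mu$ may depend in a complicated way on the parameters of other heads. The lemma holds whatever their values are.

Call a distribution *$\beta$-biased* if $|\mathbb E\chi_A|\le\beta$ for every nonempty $A$. The next lemma is a likelihood version of Bruck's spectral bound for sparse threshold functions [3].

**Lemma 6** *Let $\theta=\sum_Ac_A\chi_A$ be a sum over at most $s$ nonempty sets. Under a $\beta$-biased distribution with $s\beta\le1/2$,*
$$\mathbb E[\theta-\log\cosh\theta]\le4s^2\beta^2 .$$

*Proof:* Let $c=\max|c_A|$ be attained at $A^*$. Then
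$$\mathbb E|\theta|\ge|\mathbb E\,\theta\chi_{A^*}|\ge c-s\beta c\ge c/2 .$$
Hence $\mathbb E\theta\le s\beta c\le\rho\,\mathbb E|\theta|$, where $\rho=2s\beta\le1$. By Jensen's inequality, $\mathbb E\log\cosh\theta\ge\log\cosh\mathbb E|\theta|$. The difference is thus at most $I(\rho)\le\rho^2$. □

## 5 A Family of Hidden Variable DAGs

We need distributions with low entropy and very small bias that can be generated by a graph of bounded degree.

### 5.1 A Local Generator

Mossel, Shpilka and Trevisan [10] constructed local generators with exponentially small bias by adding a linear part, which handles small sets $A$, to a nonlinear part, which handles large ones. We follow this design. Our sharp constant needs a nearly optimal exponent, which we obtain from constant size copies of the powering construction of [2], spread over the outputs by an expanding graph in the manner of [1].

**Lemma 7** *For every $0<\eta\le1/4$ there is a $d$ such that, for all large $m$, there is a bipartite graph of maximum degree at most $d$ between outputs $1,\dots,m$ and two groups $U,U'$ of independent fair seed bits, with the following property. For every real $t\in[0,m]$, each output $j$ can be assigned a Boolean function $Y_j$ of its adjacent seed bits so that:*

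*(i) $Y=(Y_1,\dots,Y_m)$ involves at most $t+\eta m$ bits of each group;*

*(ii) for every nonempty set $w$ of outputs, $\ \mathbb P\big(\mathbb E[\chi_w(Y)\mid U]\ne0\big)\le2^{-t}$.*

*Both statements remain true if each $Y_j$ first negates an arbitrary fixed subset of its inputs.*

*Proof:* Put $\zeta=\eta/4$. By Gallager's theorem on low-density parity-check codes [8], there are $\delta>0$ and $d_0$ with the following property. For all large $m$ there is a binary matrix $L$ with $m$ columns, at most $\zeta m$ rows, and at most $d_0$ ones in each row and column, in which no nonempty set of at most $2\delta m$ columns sums to zero modulo 2.

Let $c_0=\lceil3/(\delta\zeta)\rceil$, and choose a positive integer $\ell$ such that $K=c_0\ell\le2^{\zeta\ell}$. Let $N=\lceil2m/\ell\rceil$. Form sets $J_1,\dots,J_N$, each from $K$ independent uniform draws from the outputs. A given set of at least $\delta m$ outputs is missed by all of a given collection of at least $\zeta m/\ell$ of the $J_i$ with probability at most
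$$(1-\delta)^{K\zeta m/\ell}\le e^{-3m}.$$
There are at most $2^{m+N}\le2^{3m}$ such pairs, so we may fix the $J_i$ so that this never happens.

For large $m$ there are at most $3c_0m$ draws. Thus at most $\delta m$ outputs lie in more than $3c_0/\delta$ of the sets, and we delete these outputs from every $J_i$. Each $w$ with $|w|>2\delta m$ is still missed by at most $\zeta m/\ell$ of the sets.

The seed has a vector $U'_0$, with one bit for each row of $L$, adjacent to the outputs where that row is one. For each $i\ge1$ it also has two $\ell$-bit vectors $U_i,U_i'$, adjacent to $J_i$. Primes indicate the group. Isolated seed bits are discarded. This graph has bounded degree and does not depend on $t$.

Identify $\mathbb F_2^\ell$ linearly with the field $\mathbb F_{2^\ell}$. Give the elements $j\in J_i$ distinct exponents $e(i,j)\in\{0,\dots,K-1\}$. With $\tau=\lceil(t/(1-\zeta)+\zeta m)/\ell\rceil\le N$, define
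$$Y_j=(L^{\mathsf T}U_0')_j+\sum_{i\le\tau:\ j\in J_i}\big\langle U_i^{\,e(i,j)},U_i'\big\rangle\pmod2 .$$
This uses at most $\tau\ell+\zeta m\le t+4\zeta m$ bits of each group when $m$ is large, proving (i).

Given $U$, the sum $\sum_{j\in w}Y_j$ is an affine function of $U'$, with or without negations. So $\mathbb E[\chi_w(Y)\mid U]=0$ unless the linear part of this function vanishes. If $|w|\le2\delta m$, the coefficient of $U_0'$ is nonzero by the choice of $L$.

Otherwise, $w$ meets at least $t/((1-\zeta)\ell)$ of $J_1,\dots,J_\tau$. For each such $i$, the coefficient of $U_i'$ is
$$\sum_{j\in w\cap J_i}(U_i+\alpha_{ij})^{e(i,j)},$$
where the constants $\alpha_{ij}$ record the negations. Since the exponents are distinct, this is a monic polynomial in $U_i$ of degree less than $K$. It vanishes with probability at most $K2^{-\ell}\le2^{-(1-\zeta)\ell}$. The $U_i$ are independent, so all these coefficients vanish with probability at most $2^{-t}$. □

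### 5.2 The Graphs

We define DAGs $\mathcal D_\kappa$ for $\kappa\in\{1,2\}$. Each has $n=\kappa m$ observed vertices, divided into blocks $B_1,\dots,B_m$.

Both DAGs have observed vertices $b_1,\dots,b_m$. Each seed bit of Lemma 7 is a hidden parent of those $b_j$ for which it is adjacent to output $j$. For $1\le j<m$, a further hidden variable $C_j$ has children $b_j$ and $b_{j+1}$.

* In $\mathcal D_1$, we have $B_j=\{b_j\}$ and edges $b_{j-1}\to b_j$.
* In $\mathcal D_2$, we have $B_j=\{a_j,b_j\}$ and edges $a_{j-1}\to a_j\leftarrow b_{j-1}$. A hidden variable $W_j$ has children $a_j$ and $b_j$.

The degrees are bounded in terms of $\eta$ alone. Let $\mathcal G_\kappa$ be the latent projection, and let $R_j=B_1\cup\dots\cup B_j$.

**Lemma 8** *In $\mathcal G_\kappa$, the set $R_j$ is ancestral and bidirected connected, with head $B_j$. Moreover, $\mathcal G_2$ is a maximal ancestral graph.*

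*Proof:* The edges $b_i\leftrightarrow b_{i+1}$ and $a_i\leftrightarrow b_i$ connect $R_j$. The rest of the first claim is immediate from the directed edges.

In $\mathcal G_2$, the proper descendants of $a_j$, and likewise of $b_j$, are the $a_i$ with $i>j$. Hence the graph is ancestral. Suppose an inducing path has an interior vertex. The $b$-vertices have no parents, so some endpoint is an $a$-vertex. Let $a_j$ be such an endpoint with $j$ as large as possible. Its neighbor on the path is a collider, and so is $b_j$ or $a_{j+1}$. Neither is a proper ancestor of an endpoint, which is a contradiction. □

The nested model of $\mathcal G_1$ is saturated. Up to scale, its parameters are the coefficients in the logistic regression of each variable on its predecessors. In contrast, $\mathcal G_2$ imposes a conditional independence on all but $O(n)$ pairs of variables.

## 6 Main Results

### 6.1 The Lower Bound

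**Theorem 9** *Let $0<\gamma<1$ and $\kappa\in\{1,2\}$. Construct $\mathcal D_\kappa$ with $\eta=\gamma/10$ and with $m$ sufficiently large in terms of $\gamma$. Then the following hold for all $\varepsilon\in(0,1]$ and $s\ge1$.*

*(a) For every $\Sigma$ with $|\Sigma|\le s$, there is a $p\in\mathcal P_\varepsilon(\mathcal D_\kappa)$ such that*
$$\mathrm{KL}\big(p\,\|\,\mathcal N(\mathcal G_\kappa,\Sigma)\big)=\mathrm{KL}(p\|u)\ge m\,I(\varepsilon^\kappa)-\log s-\gamma m .$$

*(b) There is a single $p\in\mathcal P_\varepsilon(\mathcal D_\kappa)$ such that every $q\in\mathcal N(\mathcal G_\kappa)$ with $|\mathrm{eff}(q)|\le s$ satisfies*
$$\mathrm{KL}(p\|q)\ge\mathrm{KL}(p\|u)-e^{-\gamma m/10}\ge m\,I(\varepsilon^\kappa)-2\log s-\gamma m .$$

*Proof:* We use Lemma 7 with $t=\log_2(2s)$ for (a), and with $t=\log_2(2s)+\eta m$ for (b). If $t>m$, the final expression in the claim is less than $-1$ for large $m$, and $p=u$ suffices. So assume $t\le m$.

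*The distribution.* Let the $C_j$ be independent nondegenerate bits of entropy at most $\eta$, and let the $W_j$ be fair bits. Put $Y_j'=Y_j\oplus C_{j-1}\oplus C_j$. Here and below, variables with indices out of range are zero. Let $\xi_v$, $v\in V$, be independent bits equal to one with probability $(1-\varepsilon)/2$. For $\kappa=1$, set
$$X_{b_j}=X_{b_{j-1}}\oplus Y_j'\oplus\xi_{b_j}.$$
For $\kappa=2$, set
$$X_{b_j}=W_j\oplus Y_j'\oplus\xi_{b_j},\qquad X_{a_j}=W_j\oplus X_{a_{j-1}}\oplus X_{b_{j-1}}\oplus\xi_{a_j}.\tag{1}$$
Absorbing each $\xi_v$ into the table of $v$ shows that the law of $X$ lies in $\mathcal P_\varepsilon(\mathcal D_\kappa)$. So does its conditional law given any value of $U$. Let $p$ be any one of these laws.

Let $Z_j$ be the sum modulo 2 of the variables in $B_j$. In both cases
$$Z_j\oplus Z_{j-1}=Y_j'\oplus\xi_j',\tag{2}$$
where the $\xi_j'$ are independent of each other and of the hidden variables, and $\mathbb E(-1)^{\xi_j'}=\varepsilon^\kappa$. When $\kappa=2$, the bits $W_j$ make $(X_{b_1},\dots,X_{b_m})$ uniform and independent of $(Z,U)$. Thus $p$ is balanced on every block. By (2) and subadditivity of entropy,
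$$\mathrm{KL}(p\|u)=m\log2-H(Z)\ge m\,I(\varepsilon^\kappa)-H(Y)-\eta m .\tag{3}$$
If $p$ is a conditional law, the entropies here are taken at the given value of $U$.

Let $A\subseteq V$ be nonempty. If $A$ is not a union of blocks, then $\mathbb E[\chi_A(X)\mid U]=0$ by balance. Otherwise, since the linear map in (2) is invertible, $\chi_A(X)=\chi_w(Y'\oplus\xi')$ for some nonempty $w$. This is $\chi_w(Y)$ times a sign independent of the seed. In either case Lemma 7 gives
$$\mathbb P\big(\mathbb E[\chi_A(X)\mid U]\ne0\big)\le2^{-t}.\tag{4}$$

*Adding the losses.* Factor any $q\in\mathcal N(\mathcal G_\kappa)$ as $\prod_jq(x_{B_j}\mid x_{R_{j-1}})$. Lemmas 5 and 8 give
$$\mathrm{KL}(p\|q)\ge\mathrm{KL}(p\|u)-\sum_{j=1}^m\mathbb E_p[\theta_{R_j}-\log\cosh\theta_{R_j}].\tag{5}$$

*Part (a).* Here $s2^{-t}=1/2$. By (4) and a union bound, there is a value of $U$ at which $\mathbb E[\chi_A\mid U]=0$ for every $A\in\Sigma$. Let $p$ be the conditional law at this value. For $q\in\mathcal N(\mathcal G_\kappa,\Sigma)$ we have $\mathbb E_p\theta_{R_j}=0$ for all $j$. So (5) shows that $u$ is a best approximation to $p$ in the submodel. With $U$ fixed, $H(Y)\le(t+\eta m)\log2$, and (3) gives the claim.

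*Part (b).* Let $p$ be the unconditional law, which is $2^{-t}$-biased by (4). Let $s_j$ be the number of nonzero terms in $\theta_{R_j}$. An effect of $R_j$ meets $B_j$ and no later block, so $\sum_js_j\le s$. By Lemma 6, the sum in (5) is at most
$$\sum_j4s_j^2\,4^{-t}\le4s^2\,4^{-t}=4^{-\eta m}\le e^{-\gamma m/10}.$$
Now $H(Y)\le2(t+\eta m)\log2$. Thus (3) gives
$$\mathrm{KL}(p\|u)\ge m\,I(\varepsilon^\kappa)-2\log s-2\log2-4\eta m,$$
which implies the claim for large $m$. □

Taking $\kappa=\varepsilon=1$ and using Corollary 4 determines the minimax error.

**Corollary 10** *For every $\gamma>0$ and all large $n$, there is a hidden variable DAG $\mathcal D$, of degree bounded in terms of $\gamma$, such that for all $1\le s\le2^n$,*
$$n\log2-\log s-\gamma n\le\mathcal E(\mathcal D,s)\le n\log2-\log s+\log2 .$$

For example, if $\alpha<1/2$, there are at most $e^{h(\alpha)n}$ sets of size at most $\alpha n$. Retaining *all* interactions up to order $\alpha n$ therefore still leaves a worst case error of at least $(\log2-h(\alpha)-\gamma)n$.

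**Corollary 11** *For every $\varepsilon\in(0,1]$ there is a $c>0$ with the following property. For all large even $n$ there is a DAG $\mathcal D$, of degree bounded in terms of $\varepsilon$, whose projection $\mathcal G$ is a maximal ancestral graph, and a $p\in\mathcal P_\varepsilon(\mathcal D)$ with $\mathrm{KL}(p\|u)\ge cn$, such that*
$$\mathrm{KL}(p\|q)\ge\mathrm{KL}(p\|u)-e^{-cn}$$
*for every $q\in\mathcal N(\mathcal G)$ with at most $e^{cn}$ nonzero parameters.*

*Proof:* Apply Theorem 9(b) with $\kappa=2$, $\gamma=I(\varepsilon^2)/2$, $c=\gamma/20$ and $s=e^{cn}$. □

The proof of Theorem 9 restricts only the parameters of the $m$ heads $B_j$, so all other parameters may be left free. These particular parameters are computed from ordinary margins, and also belong to the ingenuous parameterization of the ordinary Markov model [6]. The lower bounds therefore hold for that parameterization too.

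### 6.2 Hidden Variables with Two Children

In the first simulation of [14], each bidirected edge stands for its own hidden variable. This restriction does not restore sparsity.

**Theorem 12** *There is a constant $c>0$ and a sequence of DAGs $\mathcal D$ of bounded degree, with $n\to\infty$, in which every hidden variable has exactly two children and the projection $\mathcal G$ is a maximal ancestral graph, with the following property. Some $p\in\mathcal P_1(\mathcal D)$ satisfies $\mathrm{KL}(p\|q)\ge cn$ for every $q\in\mathcal N(\mathcal G)$ with $|\mathrm{eff}(q)|\le e^{cn}$.*

*Proof:* Start from $\mathcal D_2$ and (1), with $\varepsilon=1$, $\eta=1/20$ and $t=m/20$. Choose a constant $T$ with $d(1-2^{-d})^T\le1/10$.

*The graph.* Replace each seed bit, with set $J$ of adjacent outputs, by $T$ independent copies of the following gadget. It has observed vertices $z$ and $y_j$, $j\in J$. For each $j\in J$ it has hidden fair bits $P_j,Q_j$ and edges
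$$z\leftarrow P_j\to y_j\leftarrow Q_j\to b_j,\qquad z\to b_j,\qquad y_j\to a_j .$$
Let $O$ be the set of all new observed vertices. Degrees remain bounded, every hidden variable has two children, and $n\le(2+2Td)m$.

The proper descendants of a $y$-vertex are $a$-vertices, and those of a $z$-vertex are $a$- and $b$-vertices. So the projection is ancestral. Consider an inducing path with an interior vertex. The argument of Lemma 8 excludes an $a$-vertex as an endpoint. Every interior vertex must then be a $z$-vertex, since only these have proper descendants other than $a$-vertices. Both neighbors of a collider $z$ are $y$-vertices, which must therefore be the endpoints. But $z$ is an ancestor of neither. Hence the projection is maximal.

*The distribution.* In each gadget set $X_{y_j}=P_j\oplus Q_j$, and set $X_z=1$ exactly when all the $P_j$ agree. Call the gadget *successful* in that case, which has probability at least $2^{-d}$.

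The vertex $b_j$ computes $Y_j$ by reading, for each adjacent seed bit, the variable $Q_j$ of its first successful gadget. If some adjacent seed bit has no successful gadget, $Y_j$ is instead a fresh fair coin. This has probability at most $1/10$. Otherwise (1) is unchanged, except that $a_j$ also adds the values of its $y$-parents.

Condition on $X_O$. The common values of the $P_j$ in the successful gadgets are independent fair bits, and each $Q_j$ is the corresponding bit plus the constant $X_{y_j}$. Thus $Y$ is the output of Lemma 7, with some inputs negated and some outputs replaced by fresh coins. It is therefore $2^{-t}$-biased. Equation (2) holds up to added constants. As in Theorem 9, the conditional law of $X_{V\setminus O}$ is then $2^{-t}$-biased and balanced on each block. Counting the bits $W_j$, the seed, the $C_j$ and the fresh coins gives
$$H(X_{V\setminus O}\mid X_O)\le m\log2+\tfrac m5\log2+\tfrac m{20}+\tfrac m{10}\log2\le2m\log2-\tfrac25m .\tag{6}$$

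*The bound.* Now let $R_j$ be the set of ancestors of $B_j$. It consists of $B_1,\dots,B_j$ and their parents in $O$. It has head $B_j$, and the paths $z\leftrightarrow y_i\leftrightarrow b_i$ make it bidirected connected. Apply the chain rule for divergence along
$$R_1\setminus B_1\subseteq R_1\subseteq R_2\setminus B_2\subseteq R_2\subseteq\dots\subseteq R_m=V,$$
and drop the nonnegative terms belonging to $O$. This gives
$$\mathrm{KL}(p\|q)\ge-\sum_jH(X_{B_j}\mid X_{R_j\setminus B_j})-\sum_j\mathbb E_p\log q(X_{B_j}\mid X_{R_j\setminus B_j}).$$

A vertex of $O\setminus R_j$ either lies in a gadget with no adjacent output among $1,\dots,j$, or is some $y_i$ with $i>j$. In the latter case its value is masked by $Q_i$, which has no descendant in $R_j$. So $X_{O\setminus R_j}$ is independent of $X_{R_j}$, and the first sum equals $H(X_{V\setminus O}\mid X_O)$.

Suppose $|\mathrm{eff}(q)|\le s=2^{t-1}$. Substituting a value of $X_O$ into $\theta_{R_j}$ does not increase its number of terms, and each term still involves $B_j$. Applying Lemmas 5 and 6 conditionally on $X_O$, and then averaging, bounds the second sum by $-2m\log2+4s^24^{-t}$. With (6), this yields $\mathrm{KL}(p\|q)\ge\frac25m-1$. Since $n=O(m)$, the result follows. □

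## 7 Arbitrary Graphs and the Simulation Graphs

The linear lower bounds use specially chosen graphs. We next show that in *every* graph, removing any one parameter can cost a full bit. The distributions adapt the parity construction of Evans [5] from pairs of vertices to arbitrary effects.

**Proposition 13** *Let $\mathcal G$ be any acyclic directed mixed graph, and let $\mathcal D$ have one hidden variable for each bidirected edge. Let $R$ be a reachable set with districts $S_1,\dots,S_g$, and suppose the sets $M_i=S_i\cup\mathrm{pa}(S_i)$ are disjoint. For each $i$ choose an effect $A_i$ of $S_i$. Then there is a $p\in\mathcal P_1(\mathcal D)$ such that $\mathrm{KL}(p\|q)\ge g\log2$ for every $q\in\mathcal N(\mathcal G)$ with $\lambda^{M_i}_{A_i}(q)=0$ for all $i$.*

*Proof:* Put a fair bit on each bidirected edge inside $R$. For $v\in R$, let $\xi_v$ be the sum modulo 2 of the bits incident to $v$. Since $S_i$ is connected, $\xi_{S_i}$ is uniform subject to having even sum. For $v\notin R$, let $\xi_v$ be an independent fair bit.

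Each $w$ in the symmetric difference $A_i\triangle S_i$ has a child in $S_i$. Choose one, and call it $c(w)$. Set
$$X_v=\xi_v+\sum_{w:\,c(w)=v}X_w\pmod2 .$$
By acyclicity, the map $\xi\mapsto X$ is a bijection. Also $\chi_{S_i}(\xi)=\chi_{A_i}(X)$. So the law $p$ of $X$ is uniform on the set where every $\chi_{A_i}$ equals one, and $H(p)=(n-g)\log2$.

Take a fixing sequence leading from $V$ to $R$, and consider the factor (F1) removed when $v$ is fixed. If $v$ lies in no $A_i$, then under $p$ the variable $X_v$ is a fair bit independent of all the others. If $v\in A_i$, then $v$ has a child in $S_i$, and hence a proper descendant $v'\in\mathrm{rh}(S_i)\subseteq A_i$ in the current graph. The factor does not involve $x_{v'}$, and $X_v$ is a fair bit independent of $X_{V\setminus\{v,v'\}}$. In both cases the expected logarithm of the factor is at most $-\log2$.

By (F2), the remaining factors are the $q_{S_i}$. The margin of $p$ on $M_i$ is $2^{-|M_i|}(1+\chi_{A_i})$. So by Jensen's inequality,
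$$\mathbb E_p\log q_{S_i}=\mathbb E_u\log q_{S_i}+\lambda_{A_i}^{M_i}(q)\le-|S_i|\log2 .$$
Altogether $\mathbb E_p\log q\le-n\log2$, which gives the result. □

The family considered in Section 7 of [14] has vertices $1,\dots,n=2k$ and edges $i\to i+1$ and $i\leftrightarrow i+2$, with one hidden variable for each bidirected edge.

**Corollary 14** *For this family, let $1\le r<n$, and let $\mathcal Q$ be the submodel retaining the effects of order at most $r$. Then*
$$\Big\lfloor\frac{k+1}{\lfloor r/2\rfloor+2}\Big\rfloor\log2\ \le\ \sup_{p\in\mathcal P_1(\mathcal D)}\mathrm{KL}(p\|\mathcal Q)\ \le\ \sup_{p\in\mathcal P(\mathcal D)}\mathrm{KL}(p\|\mathcal Q)\ \le\ 2\Big\lfloor\frac n{r+1}\Big\rfloor\log2 .$$

*Proof:* The intrinsic sets are the runs of consecutive vertices in either bidirected chain, and each is its own head.

For the lower bound, take as many runs of $\lfloor r/2\rfloor+1$ even vertices as possible, leaving one even vertex between successive runs. Their union is reachable, by fixing the odd vertices in decreasing order and then the unused even vertices. The sets $M_i$ are disjoint and have more than $r$ elements. Apply Proposition 13 with $A_i=M_i$.

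For the upper bound, let $\Gamma$ consist of the vertices of the form $i(r+1)$ or $i(r+1)+1$, $i\ge1$. A run avoiding $\Gamma$ lies, together with its parents, in an interval of $r$ vertices. Apply Lemma 3. □

Both bounds are of order $n/r$. On these graphs, restricting the hidden variables to two states therefore improves the worst case error by at most a constant factor. The case $k=4$, $r=7$ is the example of Section 2.

## 8 Discussion and Conclusions

Bounded degree and binary hidden variables keep a hidden variable model small, but they do not make its nested log-linear parameters sparse, even approximately. In the worst case, no choice of $s$ interactions does substantially better than ignoring all but $\log_2s$ of the variables. Nor is any fixed bound on the strength of confounding sufficient for all bounded degree graphs. These conclusions are consistent with the simulations of [14], which draw tables at random for small graphs. They show that a general guarantee would need further assumptions.

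Three questions remain. First, when the interactions are chosen with knowledge of $p$, our bounds differ by a factor of two in the coefficient of $\log s$, and we do not know which is correct. Second, the degree in Corollary 11 grows as $\varepsilon$ decreases, so that result does not cover confounding that is weak relative to the degree. Third, our bounds concern the latent projection of the generating DAG, and the linear bounds use a long sequence of small heads with large tails. We do not know whether they extend to purely bidirected graphs, or to an analyst who may also choose the graph.
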